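\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\CC{\mathbb{C}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\Ya}{\mathcal{Y}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Resonant Ensemble Sizes for the Overshoot of Riccati Exponential Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

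\maketitle

\begin{abstract}
We consider an observable and controllable matrix differential Riccati equation in which the state is only partially observed. The overshoot is the best constant in the comparison of its exponential semigroup with the steady state semigroup. The known bounds on this constant grow with the norm of the initial condition. We show that, for the sample covariance of $N+1$ independent nondegenerate Gaussian vectors, the overshoot is almost surely bounded over all multiplicative inflations. The supremum has a power tail of index $1+\min_k|N-r_k|$, where the $r_k$ are the ranks of the rank-deficient partial observability matrices. A logarithmic factor appears exactly when the minimum is attained twice. We also find the exact order, in the inflation factor, of every positive moment of the semigroup norm maximised over time. As an application, we find the order of the peak mean square error of a Kalman-Bucy filter initialised from a sample of a diffuse Gaussian prior. This order need not be monotone in the sample size. The constants in our estimates depend on the model and on $N$.
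\end{abstract}

\section{Introduction}

This article determines how far a Riccati exponential semigroup overshoots when it is started from a large Gaussian sample covariance matrix. The Floquet-type representation of Bishop and Del Moral \cite{BDM-floquet} bounds the overshoot linearly in the norm of the initial condition. One stated purpose of that bound is to control moments of the semigroup at the random matrices that arise in ensemble filtering. We ask what these moments really are for the initial ensemble. The answer is governed by the distances from the sample size to a finite list of integers attached to the model.

\subsection{Notation}

We write $\Sa_r^0$ and $\Sa_r^+$ for the positive semi-definite and positive definite $(r\times r)$-matrices, $A'$ for the transpose of $A$, and $e_1,\dots,e_r$ for the canonical basis of $\RR^r$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$, and $\cond(Q)=\Vert Q\Vert\Vert Q^{-1}\Vert$. Eigenvalues $\lambda_l(\cdot)$ of symmetric matrices and singular values $s_l(\cdot)$ are listed in nonincreasing order. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

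We write $a\lesssim b$ when $a\leq Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Positive constants $c,C$ may depend on the model $(A,R,S)$, the covariance $\Gamma$, the integer $N$ and the moment order $p$ introduced below. They never depend on $Q$, $q$, $t$ or $x$.

\subsection{Riccati Semigroups and Their Overshoot}

Let $A$ be a real $(r\times r)$-matrix and let $R,S\in\Sa_r^0$. For $Q\in\Sa_r^0$, the Riccati flow $P_t=\phi_t(Q)$ and its exponential semigroup $E_t(Q)$ are defined by
\[
\partial_tP_t=AP_t+P_tA'+R-P_tSP_t,\qquad \partial_tE_t(Q)=(A-P_tS)\,E_t(Q),
\]
with $P_0=Q$ and $E_0(Q)=I$. The matrix $E_t(Q)$ transports the initial error of the Kalman-Bucy filter. It also gives the derivative of the flow, $\nabla\phi_t(Q)\cdot H=E_t(Q)HE_t(Q)'$.

We assume that $(A,S^{1/2})$ is observable and, unless stated otherwise, that $(A,R^{1/2})$ is controllable. There is then a unique fixed point $P_\infty\in\Sa_r^+$, and $B:=A-P_\infty S$ is a Hurwitz matrix. The \emph{overshoot} and its supremum under inflation are
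\[
\Theta(Q):=\sup_{t\geq0}\frac{\Vert E_t(Q)\Vert}{\Vert e^{tB}\Vert}\qquad\mbox{and}\qquad\Theta_*(Q):=\sup_{q>0}\,\Theta(qQ)\in[1,\infty].
\]

Consider the subspaces and integers
\[
F_k:=\bigcap_{0\leq l<k}\ker(S^{1/2}A^l),\qquad r_k:=r-\dim F_k,\qquad 0=r_0<r_1<\dots<r_\nu=r.
\]
Thus $r_k$ is the rank of the observability matrix truncated to $k$ blocks, and $\nu$ is the observability index. If $S$ is invertible then $\Theta$ is bounded on $\Sa^0_r$; see Section~\ref{sec-reduction}. \emph{We therefore assume throughout that $S$ is singular}, so that $\nu\geq2$. We call the elements of
\[
\Ra:=\{r_1,\dots,r_{\nu-1}\}
\]
the \emph{resonant sizes} of the model.

\subsection{Some Stability and Ensemble Filtering Literature}

Contraction estimates for $E_t(Q)$ with a constant that is exponential in $\Vert Q\Vert$ are given in \cite{BDM-stability}. The Floquet-type theorem \cite[Theorems 1.1 and 2.1]{BDM-floquet} states that
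\begin{equation}\label{floquet}
E_t(Q)=e^{tB}\,\CC_t(Q)^{-1},\qquad\CC_t(Q)=I+(Q-P_\infty)\int_0^te^{sB'}Se^{sB}ds,\qquad\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert\lesssim1+\Vert Q\Vert.
\end{equation}
It also gives a bound independent of $Q$ for $t\geq\delta>0$. A discrete time version is due to Del Moral and Horton \cite{DMH}. It is used in \cite{DMNR} to obtain time-uniform estimates for ensembles larger than the dimension. Non-asymptotic upper bounds for one ensemble update are proved in \cite{AGSA}.

Power tails are known to occur in ensemble Kalman-Bucy filters with perturbed observations; see \cite{BDKR} and the review \cite{BDM-review}. They are tails of the covariance, produced by a multiplicative noise. In the present article the covariance has exponential tails and evolves deterministically. Large transients caused by large constant gains are also classical, under the name of peaking \cite{SK}. Here the large gain comes from the initial condition and varies over several time scales.

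\subsection{Related Techniques}

Three groups of ideas are close to ours. First, the grading of small-time Gramians by odd powers of $t$ is classical in the study of fast controls \cite{Seidman}.

Second, Stewart \cite{Stewart} and Todd \cite{Todd} showed that the projections on a fixed subspace are uniformly bounded over all positive diagonal weights. The corresponding constant for a Gaussian subspace is studied in \cite{TTY}. Theorem~\ref{theo-det} is in this spirit and, like several proofs of their result, uses the Cauchy-Binet formula. Our weights are not diagonal, and boundedness can fail; see Section~\ref{sec-examples}.

Third, the condition number of an $(n\times N)$ Gaussian matrix has tail index $1+|N-n|$; see \cite{CD}. The near-singularity of square matrices underlies the double descent of the risk in regression with random projections \cite{Bach}. Several peaks can occur for designed features \cite{CMBK} or for a covariance with separated scales \cite{MG}. The resonances below have the same origin. In our setting the scales are produced by the dynamics and move with time. We control the supremum over all of them, and we obtain two-sided tail and moment estimates in fixed dimension. We are not aware of earlier results of this kind for Riccati semigroups.

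\subsection{Resonant Ensemble Sizes}

Fix $N\geq1$ and $\Gamma\in\Sa_r^+$. Let $Q_N$ be the unbiased sample covariance of $N+1$ independent copies of a Gaussian vector with covariance $\Gamma$. We allow $N<r$, in which case $Q_N$ is singular. Set
\[
\alpha_k:=1+|N-r_k|\quad(1\leq k<\nu),\qquad\alpha:=\min_{1\leq k<\nu}\alpha_k,\qquad m:=\#\{k:\alpha_k=\alpha\}\in\{1,2\}.
\]

\begin{theo}[Tail of the Overshoot]\label{theo-tail}
Almost surely, $\Theta_*(Q_N)<\infty$. There is a constant $C$ such that, for all $x\geq2$ and $q\geq Cx^{2\nu-1}$,
\begin{equation}\label{tail}
\PP\big(\Theta(qQ_N)>x\big)\ \asymp\ \PP\big(\Theta_*(Q_N)>x\big)\ \asymp\ \frac{(\log x)^{m-1}}{x^{\alpha}}.
\end{equation}
\end{theo}

In particular, for $p>0$, the $p$-th moment of $\Theta(qQ_N)$ is bounded in $q$ if and only if $p<1+\mathrm{dist}(N,\Ra)$. The mean overshoot is unbounded exactly at the resonant sizes. The value $N=r$, where $Q_N$ becomes invertible, is not one of them.

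Here is an informal explanation. Between the times $q^{-1/(2k-1)}$ and $q^{-1/(2k+1)}$ the filter has resolved $r_k$ coordinates of the state. It corrects the other coordinates by a sample regression on these. That regression is most unstable when $N=r_k$.

Section~\ref{sec-main} gives a deterministic bound and the order of the moments. Section~\ref{sec-appli} contains applications, and Section~\ref{sec-proofs} contains the proofs of the theorems. Our results concern the semigroup started at time $0$. We do not treat the Riccati diffusions of stochastic ensemble filters, and we do not track the dependence of constants on $r$ and $N$.

\section{A Scale-Free Bound and the Order of the Moments}\label{sec-main}

After an orthogonal change of basis we may suppose that
\begin{equation}\label{adapted}
F_k=\mathrm{span}\{e_n:n>r_k\},\qquad0\leq k\leq\nu.
\end{equation}
Let $\tr_j(Q)$ be the sum of all principal minors $\det Q_{\mathcal I}$ of size $j$. When $r_k<j\leq r_{k+1}$, let $\delta_j(Q)$ be the same sum restricted to the sets with $\{1,\dots,r_k\}\subset\mathcal I\subset\{1,\dots,r_{k+1}\}$. For $Q\in\Sa_r^0\setminus\{0\}$ we set
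\[
\kappa(Q):=\max_{1\leq j\leq\rank Q}\left(\frac{\tr_j(Q)}{\delta_j(Q)}\right)^{1/2}\in[1,\infty].
\]
This number is unchanged when $Q$ is multiplied by a positive scalar.

\begin{theo}\label{theo-det}
For every nonzero $Q\in\Sa_r^0$ we have $\Theta_*(Q)\lesssim\kappa(Q)$.
\end{theo}

To describe the moments we use, for $\theta\in\RR$ and $x\geq1$, the function
\[
h_\theta(x):=1+\int_1^xs^{\theta-1}ds.
\]
It has order $x^\theta$ if $\theta>0$, equals $1+\log x$ if $\theta=0$, and has order $1$ if $\theta<0$. With empty products equal to $1$, set
\[
\Psi_p(q):=\max_{0\leq j<\nu}\ \prod_{k=1}^jh_{p-\alpha_k}\big(q^{1/(2j+1)}\big).
\]

\begin{theo}\label{theo-mom}
For every $p>0$ and all $q\geq2$ we have
\begin{equation}\label{mom-1}
\sup_{t\geq0}\,\EE\Vert E_t(qQ_N)\Vert^p\ \asymp\ \Psi_p(q).
\end{equation}
In addition,
\begin{equation}\label{mom-2}
\Psi_p(q)\ \lesssim\ \EE\,\Theta(qQ_N)^p\ \lesssim\ \Psi_p(q)\log q,
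\end{equation}
and the last factor $\log q$ can be removed for every $p$ outside a finite subset of $(\alpha,\infty)$.
\end{theo}

The function $\Psi_p(q)$ has order $1$ if $p<\alpha$ and order $(\log q)^m$ if $p=\alpha$. In general it has order $q^{\gamma(p)}$ times a power $0$, $1$ or $2$ of $\log q$, where
\[
\gamma(p)=\max_{0\leq j<\nu}\ \frac1{2j+1}\sum_{k=1}^j\big(p-1-|N-r_k|\big)_+.
\]
The tail index involves only the nearest resonant size, while the high moments involve all of them. We do not determine whether the extra logarithm in (\ref{mom-2}) is needed at the exceptional values of $p$.

\begin{rem}\label{rem-horizon}
Controllability is used only to handle large times. For an arbitrary $R\in\Sa_r^0$, including $R=0$, all three theorems hold if $\Theta(Q)$ is redefined as $\sup_{t\leq1}\Vert E_t(Q)\Vert$ and the supremum in (\ref{mom-1}) is restricted to $t\leq1$. The proofs below cover both versions.
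\end{rem}

\subsection{Two Explicit Examples}\label{sec-examples}

Consider the usual tracking model for position, velocity and acceleration in $\RR^3$, with the position observed. Here $r=9$ and $\Ra=\{3,6\}$, which gives
\[
\begin{array}{c|cccccccc}
N&1&2&3&4&5&6&7&\geq8\\ \hline
\alpha&3&2&1&2&2&1&2&N-5\\
\mbox{order of }\Psi_2(q)&1&\log q&q^{1/3}&\log q&\log q&q^{1/5}&\log q&1
\end{array}
\]

The second example shows that $\Theta_*$ can be infinite. In the setting of Remark~\ref{rem-horizon}, take $r=2$, $A=e_1e_2'$, $S=e_1e_1'$, $R=0$ and $Q=e_2e_2'$. Then $\delta_1(Q)=0$. By (\ref{partition}) below, the $(2,1)$ entry of $E_t(qQ)$ is $-(qt^2/2)/(1+qt^3/3)$. At time $t=q^{-1/3}$ this equals $-3q^{1/3}/8$.

\section{Applications: Random Contraction Estimates and Filtering Errors}\label{sec-appli}

\subsection{Comparison with Existing Estimates}

The estimate (\ref{floquet}) gives $\EE\,\Theta(qQ_N)^p\lesssim q^p$ for $q\geq2$. The true exponent $\gamma(p)$ is always less than $p/2$, and it vanishes for $p\leq\alpha$. One can also deduce from (\ref{partition}) the elementary bound $\Theta_*(Q)\lesssim\cond(Q)^{1/2}$. This says nothing about $Q_N$ when $N<r$. For $N\geq r$ it gives the tail index $N-r+1$, which is strictly smaller than the true index $N-r_{\nu-1}+1$.

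For a general random $Q$, the use of (\ref{floquet}) requires moments of $\Vert Q\Vert$. The next corollary requires none.

\begin{cor}
\emph{(i)} Let $Y$ be an almost surely nonzero random $(r\times N)$-matrix. Suppose that $Y/\Vert Y\Vert_F$ has a density bounded by $a$ with respect to the uniform law on the unit sphere. Then, for $0<p<\alpha$,
\[
\EE\,\sup_{t\geq0}\frac{\Vert E_t(YY')\Vert^p}{\Vert e^{tB}\Vert^p}\ \lesssim\ a.
\]
\emph{(ii)} Let $O$ be a Haar distributed orthogonal matrix. Then $\PP(\Theta_*(OQO')>x)\lesssim1/x$, uniformly in $Q\in\Sa_r^0$ and $x\geq2$.
\end{cor}

\begin{proof}
(i) The variable $\Theta_*(YY')$ depends only on $Y/\Vert Y\Vert_F$. This direction is uniform for a standard Gaussian matrix, so Theorem~\ref{theo-tail} with $\Gamma=NI$ applies.

(ii) We may take $Q\neq0$ diagonal with nonincreasing entries $\lambda_l$. Let $O_j$ be the leading $(j\times j)$-block of $O$. The Cauchy-Binet formula gives $\delta_j(OQO')\geq\lambda_1\cdots\lambda_j(\det O_j)^2$, and hence $\kappa(OQO')\lesssim\max_j|\det O_j|^{-1}$. Now $|\det O_j|$ has the law of $|\det X_j|/\det(X'X)^{1/2}$, where $X$ is a standard Gaussian $(r\times j)$-matrix with top square block $X_j$. This ratio is invariant under dilations, and it is at least $|\det X_j|$ when $\Vert X\Vert_F\leq1$. Also, $|\det X_j|$ is a product of independent chi variables with $1,\dots,j$ degrees of freedom. Lemma~\ref{lem-chi} below gives $\PP(|\det O_j|<1/x)\lesssim1/x$, and Theorem~\ref{theo-det} concludes the proof.
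\end{proof}

\subsection{The Peak Error of a Filter with a Sampled Prior}

Consider the signal and observation processes
\[
d\Xa_t=A\Xa_t\,dt+R^{1/2}d\mathcal W_t,\qquad d\Ya_t=S^{1/2}\Xa_t\,dt+d\mathcal V_t.
\]
Here $\Xa_0$ is Gaussian with covariance $q\Gamma$, the processes $\mathcal W,\mathcal V$ are standard Brownian motions, and the three are independent. Let $\widehat\Xa_0$ and $P_0$ be the sample mean and covariance of $N+1$ further independent copies of $\Xa_0$. We run the filter
\begin{equation}\label{filter}
d\widehat\Xa_t=A\widehat\Xa_t\,dt+P_tS^{1/2}\big(d\Ya_t-S^{1/2}\widehat\Xa_t\,dt\big),\qquad P_t=\phi_t(P_0).
\end{equation}
When $R=0$, the pair $(\widehat\Xa_t,P_t)$ is exactly the sample mean and covariance of the deterministic ensemble Kalman-Bucy filter of \cite{BR}. Its members solve $d\xi^i_t=A\xi^i_t\,dt+P_tS^{1/2}(d\Ya_t-\frac12S^{1/2}(\xi^i_t+\widehat\Xa_t)\,dt)$.

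For large $q$, the filter started from the exact prior has a peak mean square error of order $q$ on $[0,1]$. The next corollary gives the loss due to sampling.

\begin{cor}
For any $R\in\Sa_r^0$, with no controllability assumption, and for all $q\geq2$,
\[
\frac1q\,\sup_{t\leq1}\EE\,|\widehat\Xa_t-\Xa_t|^2\ \asymp\
\begin{cases}
q^{1/(2k+1)}\log q&\mbox{if }N=r_k\in\Ra\mbox{ and }N-1\in\Ra,\\
q^{1/(2k+1)}&\mbox{if }N=r_k\in\Ra\mbox{ and }N-1\notin\Ra,\\
(\log q)^{\#(\Ra\cap\{N-1,N+1\})}&\mbox{if }N\notin\Ra.
\end{cases}
\]
\end{cor}

\begin{proof}
The initial error is centred, independent of $P_0$, and has covariance $q\frac{N+2}{N+1}\Gamma$. By (\ref{filter}), the error at time $t$ is centred given $P_0$, with conditional covariance
\[
q\,\frac{N+2}{N+1}\,E_t(P_0)\Gamma E_t(P_0)'+\big[\phi_t(P_0)-E_t(P_0)P_0E_t(P_0)'\big].
\]
The bracket is the covariance of the noise terms, so it lies between $0$ and $\phi_t(P_0)$. Dropping the quadratic term in the Riccati equation gives $\Vert\phi_t(P_0)\Vert\lesssim1+\Vert P_0\Vert$ for $t\leq1$. The expected trace of the bracket is therefore $\lesssim q$. Since $P_0$ has the law of $qQ_N$, Theorem~\ref{theo-mom} and Remark~\ref{rem-horizon} show that the left side has order $\Psi_2(q)$. Finally, $h_{2-\alpha_k}(x)$ has order $x$, $1+\log x$ or $1$ according as $|N-r_k|$ is $0$, $1$ or larger.
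\end{proof}

For a scalar observation we have $\Ra=\{1,\dots,r-1\}$. In that case the loss is bounded in $q$ if and only if the ensemble has at least $r+2$ members.

\section{Proofs of Theorems~\ref{theo-tail}, \ref{theo-det} and \ref{theo-mom}}\label{sec-proofs}

\subsection{Reduction to a Graded Gramian}\label{sec-reduction}

For $Q=XX'$ and $G\in\Sa_r^+$ we use the matrices
\[
M:=(I+QG)^{-1},\qquad K:=I+X'GX,\qquad\Sigma:=MQ=XK^{-1}X',\qquad J:=GM=(G^{-1}+Q)^{-1},
\]
and the number $V:=(\Vert\Sigma\Vert\Vert J\Vert)^{1/2}$. The matrix $T:=(I+G^{1/2}QG^{1/2})^{-1}$ satisfies $0<T\leq I$, and
\[
M=G^{-1/2}TG^{1/2},\qquad\Sigma=G^{-1/2}(I-T)G^{-1/2},\qquad J=G^{1/2}TG^{1/2}.
\]
It follows that
\begin{equation}\label{algebra}
I-M=\Sigma G,\qquad\Sigma G\Sigma\leq\Sigma\leq G^{-1},\qquad M'GM\leq J,\qquad\Vert M\Vert\leq\cond(G)^{1/2}.
\end{equation}
Since $\Sigma\leq Q$, we also have
\begin{equation}\label{crude}
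\Vert M\Vert\leq1+\Vert Q\Vert\Vert G\Vert.
\end{equation}

We centre the representation (\ref{floquet}) at $0$ in place of $P_\infty$, as in the partitioned formulae of Lainiotis \cite{Lainiotis}. Subtracting two Riccati equations gives $\phi_t(Q)-\phi_t(0)=E_t(Q)QE_t(0)'$. The derivative of $E_t(Q)^{-1}E_t(0)$ is therefore $QE_t(0)'SE_t(0)$, and
\begin{equation}\label{partition}
E_t(Q)=E_t(0)\,(I+QG_t)^{-1}\qquad\mbox{with}\qquad G_t:=\int_0^tE_s(0)'SE_s(0)\,ds.
\end{equation}
In a basis satisfying (\ref{adapted}), let $D_t$ be the diagonal matrix whose $n$-th entry is $t^k$ for $r_k<n\leq r_{k+1}$. The following form of the classical small-time estimate is proved in Appendix~\ref{app-gramian}, without controllability.

\begin{lem}\label{lem-gramian}
For $0<t\leq1$ we have $c\,tD_t^2\leq G_t\leq C\,tD_t^2$ and $0\leq t\,\partial_tG_t\leq C\,G_t$.
\end{lem}

The matrices $E_t(0)$ and their inverses are bounded on $[0,1]$. Under controllability, (\ref{floquet}) gives $\Vert E_t(0)\Vert\lesssim\Vert e^{tB}\Vert$, so $G_t$ is bounded above. For $t\geq1$ we also have $G_t\geq G_1>0$. Hence (\ref{algebra}) gives $\Vert E_t(Q)\Vert\lesssim\Vert e^{tB}\Vert$ for $t\geq1$. For either definition of $\Theta$, we conclude that
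\begin{equation}\label{reduction}
\Vert E_t(Q)\Vert\asymp\Vert(I+QG_t)^{-1}\Vert\quad(t\leq1),\qquad\Theta(Q)\asymp\sup_{0\leq t\leq1}\Vert(I+QG_t)^{-1}\Vert.
\end{equation}
In the excluded case $\nu=1$ we have $D_t=I$, and (\ref{algebra}) shows that $\Theta$ is bounded.

A fixed linear change of state coordinates preserves the integers $r_k$ and changes norms by bounded factors. In the proofs of Theorems~\ref{theo-tail} and \ref{theo-mom} we may therefore suppose that (\ref{adapted}) holds and that $Q_N=XX'$, where $X$ is a standard Gaussian $(r\times N)$-matrix.

\subsection{Determinant Bounds}

\begin{proof}[Proof of Theorem~\ref{theo-det}]
Write $Q=XX'$ and take $G=qG_t$ with $q>0$ and $0<t\leq1$. For an $(r\times r)$-matrix $L$, consider
\[
\Delta(\epsilon):=\det\big(I+X'e^{\epsilon L'}Ge^{\epsilon L}X\big)=1+\sum_{j=1}^{\rank Q}\big\Vert\wedge^j(G^{1/2}e^{\epsilon L}X)\big\Vert_F^2,
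\]
where $\wedge^j$ denotes the $j$-th exterior power. The first expression gives
\[
\dot\Delta(0)/\Delta(0)=2\tr(K^{-1}X'GLX)=2\tr((I-M)L).
\]
Set $w_j:=\Vert\wedge^j(G^{1/2}X)\Vert_F$. Exterior powers are multiplicative, and the derivative of $\wedge^je^{\epsilon L}$ at $0$ has norm at most $j\Vert L\Vert$. The second expression therefore gives
\[
|\dot\Delta(0)|\leq2\Vert L\Vert\sum_jj\,w_j\,\Vert\wedge^jG^{1/2}\Vert\,\tr_j(Q)^{1/2}.
\]
Write $qtD_t^2=\diag(d_1,\dots,d_r)$. The $d_n$ are nonincreasing and constant on each block $(r_k,r_{k+1}]$. The function $\tr_j$ is monotone on positive semi-definite matrices. By Lemma~\ref{lem-gramian} and the Cauchy-Binet formula,
\[
w_j^2=\tr_j(X'GX)\ \gtrsim\ \sum_{\#\mathcal I=j}\det Q_{\mathcal I}\prod_{n\in\mathcal I}d_n\ \geq\ d_1\cdots d_j\,\delta_j(Q)\ \gtrsim\ \Vert\wedge^jG^{1/2}\Vert^2\,\delta_j(Q).
\]
Hence $|\dot\Delta(0)|\lesssim\Vert L\Vert\,\kappa(Q)\,\Delta(0)$. As $L$ is arbitrary, $\Vert I-M\Vert\lesssim\kappa(Q)$, and (\ref{reduction}) completes the proof.
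\end{proof}

\begin{lem}\label{lem-chi}
Let $X$ be a standard Gaussian matrix of a fixed size.
\begin{itemize}
\item[(i)] If an event $\Omega$ is invariant under positive dilations of $X$, then $\PP(\Omega)\lesssim\PP(\Omega\cap\{\Vert X\Vert_F\leq1\})$.
\item[(ii)] If $f\geq0$ and $f(\sqrt2X)\leq f(X)$, then $\EE[(1+\Vert X\Vert)^af(X)]\lesssim\EE f(X)$ for each fixed $a\geq0$.
\item[(iii)] Let $\Pi$ be a fixed finite product of independent chi variables. Suppose that their degrees of freedom are at least $a$, and that at most $\mu\geq1$ of them equal $a$. Then $\PP(\Pi<1/x)\lesssim x^{-a}(\log x)^{\mu-1}$ for $x\geq2$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), the direction of $X$ is independent of $\Vert X\Vert_F$. For (ii), the density of $X$ times $(1+\Vert X\Vert)^a$ is at most a constant times the density of $\sqrt2X$.

For (iii), we have $\PP(\chi_d<\epsilon)\leq\epsilon^d$. Thus $-\log\chi_d$ is stochastically dominated by an exponential variable of rate $d$. The sum of the variables of rate $a$ exceeds $u\in\RR$ with probability $\lesssim(1+u_+)^{\mu-1}e^{-au}$. The sum of the others is nonnegative and has a finite exponential moment of order $a$. Conditioning on this second sum gives the claim.
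\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{theo-tail}]
By Theorem~\ref{theo-det}, it suffices to bound the tail of $\kappa_j:=(\tr_j(Q_N)/\delta_j(Q_N))^{1/2}$ for each $j\leq N\wedge r$. Let $k$ be such that $r_k<j\leq r_{k+1}$, and let $Y$ consist of the first $r_k$ rows of $X$. Project the next $r_{k+1}-r_k$ rows on $\ker Y$. In an orthonormal basis of $\ker Y$ chosen as a function of $Y$, they form a standard Gaussian matrix $Z$. This matrix has size $(r_{k+1}-r_k)\times(N-r_k)$ and is independent of $Y$.

Let $\omega_Y$ and $\omega_Z$ be the products of the singular values of $Y$ and $Z$, with $\omega_Y=1$ if $k=0$. The Schur complement formula gives
\[
\delta_j(Q_N)=\omega_Y^2\,\tr_{j-r_k}(ZZ').
\]
By Gram-Schmidt orthogonalisation, each of $\omega_Y$ and $\omega_Z$ is a product of independent chi variables with distinct degrees of freedom. The smallest degree is $\alpha_k$ for $\omega_Y$ (if $k\geq1$), and $1+|N-r_{k+1}|$ for $\omega_Z$.

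By Lemma~\ref{lem-chi}(i) we may work on the event $\Vert X\Vert_F\leq1$. On this event, $\tr_j(Q_N)\leq1$ and $\tr_{j-r_k}(ZZ')\geq\omega_Z^2$. Thus $\kappa_j\leq1/(\omega_Y\omega_Z)$. We use this bound when $k<\nu-1$.

Suppose now that $k=\nu-1$. Then $X$ differs by a matrix of rank $r_k$ from a matrix with the same nonzero singular values as $Z$. Therefore $s_{r_k+l}(X)\leq s_l(Z)$, and on the same event
\[
\tr_j(Q_N)\ \lesssim\ \prod_{l\leq j}s_l(X)^2\ \leq\ \prod_{l\leq j-r_k}s_l(Z)^2\ \leq\ \tr_{j-r_k}(ZZ').
\]
Hence $\kappa_j\lesssim1/\omega_Y$. This cancellation is the reason why $r$ is not a resonant size.

In both cases all the degrees of freedom involved are at least $\alpha$, and at most $m$ of them equal $\alpha$. Lemma~\ref{lem-chi}(iii) gives the result.
\end{proof}

\subsection{Two-Sided Estimates for a Fixed Gramian}

In this subsection $G\in\Sa_r^+$ is any deterministic matrix, $Q=XX'$, and the constants depend only on $(r,N,p)$. Let $g_1\geq\dots\geq g_r$ be the eigenvalues of $G$. Set
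\[
b_n:=(g_n\vee1)^{1/2},\qquad\rho_n:=b_n/b_{n+1},\qquad H_p(G):=\prod_{n=1}^{r-1}h_{p-1-|N-n|}(\rho_n).
\]

\begin{prop}\label{prop-gauss}
For $p\geq1$ we have $\EE\Vert M\Vert^p+\EE V^p\lesssim H_p(G)$. If $g_r\leq1\leq g_1$, then also $\EE\Vert M\Vert^p\gtrsim H_p(G)$.
\end{prop}

By rotation invariance we take $G=\diag(g_1,\dots,g_r)$. We write $x_1',\dots,x_r'$ for the rows of $X$. \emph{Until the last step of the proof we suppose that $g_r\leq1$.} We set $b_n:=1$ for $n>r$ and $b:=b_{N+1}$. For $\sigma,\tau\geq1$ define
\[
f_+(\tau):=\prod_{n\leq N}\Big(1\wedge\frac{b_n}\tau\Big),\qquad f_-(\sigma):=\prod_{N<n<r}\Big(1\wedge\frac\sigma{b_n}\Big),
\]
and let
\[
I_+:=1+\int_b^{b_1}\Big(\frac\tau b\Big)^{p-1}f_+(\tau)\,\frac{d\tau}\tau,\qquad I_-:=1+\int_1^b\Big(\frac b\sigma\Big)^{p-1}f_-(\sigma)\,\frac{d\sigma}\sigma.
\]
We claim that
\begin{equation}\label{integrals}
I_+I_-\asymp H_p(G).
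\end{equation}
Both integrands, taken with respect to the logarithmic measure, equal $1$ at $b$. On $[b_{n+1},b_n]$ they are multiples of a power of $\tau$, or of $1/\sigma$, with exponent $\theta_n:=p-1-|N-n|$. On each side of $b$, write $l\prec n$ when the interval of index $l$ comes before the interval of index $n$ as one moves away from $b$. With indices running over that side, we have
\[
I_\pm=1+\sum_n\big(h_{\theta_n}(\rho_n)-1\big)\prod_{l\prec n}\rho_l^{\theta_l},\qquad\prod_nh_{\theta_n}(\rho_n)=1+\sum_n\big(h_{\theta_n}(\rho_n)-1\big)\prod_{l\prec n}h_{\theta_l}(\rho_l).
\]
The upper bound in (\ref{integrals}) follows from $\rho^\theta\lesssim h_\theta(\rho)$. For the lower bound, keep only the indices with $\theta_n\geq0$, since the other factors of the product are bounded. For these indices, $l\prec n$ implies $\theta_l>0$, and then $\rho_l^{\theta_l}\asymp h_{\theta_l}(\rho_l)$. This proves the claim.

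Consider the $(N\times N)$-matrices
\[
K_i:=I+\sum_{n\neq i}g_nx_nx_n'\quad(1\leq i\leq r),\qquad K_0:=I+\sum_{1<n<r}g_nx_nx_n'.
\]
For whichever of them is under consideration, we denote the square roots of the eigenvalues by $\beta_1\geq\dots\geq\beta_N\geq1$ and fix a measurable orthonormal eigenbasis.

\begin{lem}\label{lem-small}
For each of $K_0,\dots,K_r$ and all $\sigma\geq1$ we have $\PP(\beta_N\leq\sigma)\lesssim f_-(\sigma)$.
\end{lem}

\begin{proof}
Each matrix has the form $I+X'\widetilde GX$, where $\widetilde G\geq0$ is deterministic and $\lambda_l(\widetilde G)\geq g_{l+1}$ for $l\leq r-2$. If $\beta_N\leq\sigma$, some diagonal entry of the inverse is at least $1/(N\sigma^2)$. By symmetry it suffices to consider the last entry. Write $X=[X_0,\xi]$, where $\xi$ is the last column. The reciprocal of this entry is $1+\xi'\widehat G\xi$, where
\[
\widehat G:=\widetilde G-\widetilde GX_0(I+X_0'\widetilde GX_0)^{-1}X_0'\widetilde G\ \geq\ 0.
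\]
Since $\widetilde G-\widehat G$ has rank at most $N-1$, we have $\lambda_l(\widehat G)\geq\lambda_{l+N-1}(\widetilde G)\geq g_{l+N}$ for $l+N<r$. Condition on $X_0$ and diagonalise $\widehat G$. This gives
\[
\PP(\xi'\widehat G\xi\leq N\sigma^2)\leq\prod_{N<n<r}\PP(g_n\chi_1^2\leq N\sigma^2)\lesssim f_-(\sigma).\qedhere
\]
\end{proof}

We call a pair of nonnegative integers $(u,v)$ \emph{admissible} if $\tau:=2^ub\leq b_1$ and $\sigma:=2^{-v}b\geq1$.

\begin{lem}\label{lem-events}
Suppose that $g_r\leq1\leq g_1$. There are events $\Omega_{u,v}$, indexed by the admissible pairs, such that
\[
\sum_{u,v}1_{\Omega_{u,v}}\lesssim1,\qquad\PP(\Omega_{u,v})\gtrsim\frac\sigma\tau\,f_+(\tau)f_-(\sigma),\qquad\Vert M\Vert\gtrsim\frac\tau\sigma=2^{u+v}\quad\mbox{on }\Omega_{u,v}.
\]
\end{lem}

\begin{proof}
We work with $K_0$. We impose conditions on the middle rows, then on $x_1$, and then on $x_r$.

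\emph{The middle rows.} Let $n_0:=N\wedge(r-1)$. Require that the matrix with rows $x_2',\dots,x_{n_0}'$ has all its $n_0-1$ singular values at least $1$. This has a fixed positive probability, and it implies
\begin{equation}\label{beta-lower}
\beta_l\geq b_{l+1}\qquad(l<N).
\end{equation}
Indeed, for $l<n_0$ we use $K_0\geq I+g_{l+1}\sum_{n=2}^{l+1}x_nx_n'$, and for $n_0\leq l<N$ we have $b_{l+1}=1$.

Choose a unit vector $w$ orthogonal to these rows, as a measurable function of them. Require also that $\sqrt{g_n}\,|x_n'w|\leq\sigma$ for $N<n<r$. The conditional probability is $\gtrsim f_-(\sigma)$, and now $\beta_N^2\leq w'K_0w\leq r\sigma^2$.

Next, remove the event $\beta_N\leq\epsilon\sigma$, where $0<\epsilon<1$. It is empty if $\epsilon\sigma<1$. Otherwise $b>1$, so the factor of index $N+1$ occurs in $f_-$, and Lemma~\ref{lem-small} bounds its probability by $Cf_-(\epsilon\sigma)\leq C\epsilon f_-(\sigma)$. For a small fixed $\epsilon$, we are left with an event of probability $\gtrsim f_-(\sigma)$ on which (\ref{beta-lower}) holds and $\beta_N\asymp\sigma$.

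\emph{The first row.} Let $z_l$ be the coordinates of $x_1$ in the eigenbasis of $K_0$. Require that
\[
\frac{\sigma}{2\tau}<|z_N|\leq\frac\sigma\tau\qquad\mbox{and}\qquad|z_l|\leq\frac{b_{l+1}}\tau\quad(l<N).
\]
Since $\sigma\leq\tau\leq b_1=\sqrt{g_1}$, the conditional probability is $\gtrsim(\sigma/\tau)f_+(\tau)$. On this event,
\[
g_1^{-1}+x_1'K_0^{-1}x_1\lesssim\tau^{-2}\qquad\mbox{and}\qquad|K_0^{-1}x_1|\geq|z_N|/\beta_N^2\gtrsim(\sigma\tau)^{-1}.
\]

\emph{The last row.} Require that $|x_r|\leq2$ and $|x_r'K_0^{-1}x_1|\geq|K_0^{-1}x_1|$. This has a fixed positive conditional probability, and it completes the definition of $\Omega_{u,v}$.

Set $c_{ij}:=x_i'K_0^{-1}x_j$ for $i,j\in\{1,r\}$. By the Woodbury formula, the corresponding $(2\times2)$-block of $M=I-XK^{-1}X'G$ is the inverse of $I+(c_{ij}g_j)_{i,j}$. The determinant of this last matrix is positive and at most $(1+g_1c_{11})(1+g_rc_{rr})$. As $g_rc_{rr}\leq4$, we obtain
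\[
|M_{r1}|\ \geq\ \frac{|c_{r1}|}{(g_1^{-1}+c_{11})(1+g_rc_{rr})}\ \gtrsim\ \frac\tau\sigma.
\]
Finally, on $\Omega_{u,v}$ the value of $\beta_N$ leaves a bounded number of choices for $v$, and $|z_N|$ determines $u+v$. The events therefore have bounded overlap.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-gauss}]
\emph{Step 1: the lower bound.} Lemma~\ref{lem-events} gives
\[
\EE\Vert M\Vert^p\ \gtrsim\ \sum_{u,v}(\tau/b)^{p-1}f_+(\tau)\,(b/\sigma)^{p-1}f_-(\sigma)\ \asymp\ I_+I_-.
\]
The last comparison holds because the integrands change by bounded factors on each dyadic interval. We conclude by (\ref{integrals}).

\emph{Step 2: reduction of the upper bound.} The Sherman-Morrison formula gives
\[
J_{ii}=(g_i^{-1}+x_i'K_i^{-1}x_i)^{-1},\qquad(I-M)e_i=J_{ii}\,XK_i^{-1}x_i.
\]
Set $U_i:=(\Vert K_i^{-1}\Vert J_{ii})^{1/2}$ and $U:=\sum_{i=1}^rU_i$. We have $|K_i^{-1}x_i|^2\leq\Vert K_i^{-1}\Vert/J_{ii}$, $K\geq K_i$ and $\Vert J\Vert\leq\tr J$. Hence
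\begin{equation}\label{majorant}
\Vert I-M\Vert\leq\Vert X\Vert\,U,\qquad\Vert K^{-1}\Vert\Vert J\Vert\leq U^2,\qquad V\leq\Vert X\Vert\,U.
\end{equation}
It thus suffices to prove
\begin{equation}\label{U-bound}
\EE\big[(1+\Vert X\Vert)^pU^p\big]\lesssim H_p(G).
\end{equation}
Both $K_i^{-1}$ and $J$ decrease when $X$ is replaced by $\sqrt2X$. By Lemma~\ref{lem-chi}(ii) and (\ref{integrals}), it is enough to show that $\EE U_i^p\lesssim I_+I_-$.

\emph{Step 3: the moments of $U_i$.} We work with $K_i$, so that $U_i=\sqrt{J_{ii}}/\beta_N$. Let $X^{(i)}$ be $X$ without its $i$-th row. For $l\geq i$, deleting the terms with $n\leq l$ changes $K_i$ by a matrix of rank at most $l-1$. Therefore
\[
\beta_l\leq(1+\Vert X^{(i)}\Vert)\,b_{l+1}\qquad(i\leq l\leq N).
\]
The inequality $\sqrt{J_{ii}}>\tau$ forces $\tau<b_i$. It also forces the $l$-th coordinate of $x_i$ in the eigenbasis of $K_i$ to have modulus at most $\beta_l/\tau$, for every $l$. For $l<i$ and $\tau<b_i$ we have $1\wedge(b_{l+1}/\tau)=1$. Consequently, for $1\leq\tau<b_i$,
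\[
\PP\big(\sqrt{J_{ii}}>\tau\mid X^{(i)}\big)\ \leq\ \frac{\beta_N}\tau\prod_{l<N}\Big(1\wedge\frac{\beta_l}\tau\Big)\ \leq\ (1+\Vert X^{(i)}\Vert)^N\,\frac{\beta_N}\tau\,f_+(\tau).
\]
Integration over $\tau\geq\beta_N$ yields
\[
\EE\big[U_i^p\mid X^{(i)}\big]\leq1+p\,(1+\Vert X^{(i)}\Vert)^N\psi(\beta_N),\qquad\psi(s):=\int_s^{s\vee b_1}\Big(\frac\tau s\Big)^{p-1}f_+(\tau)\,\frac{d\tau}\tau.
\]
The function $\psi$ is nonincreasing because $p\geq1$. Thus Lemma~\ref{lem-chi}(ii) gives $\EE U_i^p\lesssim1+\EE\psi(\beta_N)$. For $s\geq b$ we have $\psi(s)\leq I_+$. For $1\leq s\leq b$,
\[
\psi(s)=h_{p-1}(b/s)-1+(b/s)^{p-1}(I_+-1)\ \lesssim\ h_{p-1}(b/s)\,I_+.
\]
Finally, Lemma~\ref{lem-small} gives
\[
\EE\,h_{p-1}\big(1\vee(b/\beta_N)\big)=1+\int_1^b\Big(\frac b\sigma\Big)^{p-1}\PP(\beta_N<\sigma)\,\frac{d\sigma}\sigma\ \lesssim\ I_-.
\]
This proves (\ref{U-bound}), and with it the proposition when $g_r\leq1$.

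\emph{Step 4: the case $g_r>1$.} Set $\overline G:=G/g_r$, and use bars for the objects associated with $\overline G$. Then $H_p(\overline G)=H_p(G)$, $J\leq g_r\overline J$, and $\overline M-M=(g_r-1)\,\Sigma\,\overline G\,\overline M$. By (\ref{algebra}),
\[
V^2\vee\Vert\overline M-M\Vert^2\leq g_r\Vert\Sigma\Vert\,\Vert\overline J\Vert.
\]
Let $\lambda:=\lambda_N(X'\overline GX)$. The relations $\Sigma\leq G^{-1}$ and $\Sigma=XK^{-1}X'$ give $g_r\Vert\Sigma\Vert\leq1$ and $\lambda g_r\Vert\Sigma\Vert\leq\Vert X\Vert^2$. Adding these inequalities, we find
\[
g_r\Vert\Sigma\Vert\leq\frac{1+\Vert X\Vert^2}{1+\lambda}=(1+\Vert X\Vert^2)\,\Vert\overline K^{\,-1}\Vert.
\]
The result now follows from (\ref{majorant}) and (\ref{U-bound}) applied to $\overline G$.
\end{proof}

\subsection{The Time Scales}

We now take $G=qG_t$, with $q\geq2$ and $0<t\leq1$, and write $M_t,\Sigma_t,V_t$ for the associated objects. By Lemma~\ref{lem-gramian},
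\begin{equation}\label{eigen}
g_n\asymp qt^{2k+1}\qquad\mbox{for }r_k<n\leq r_{k+1}.
\end{equation}
Set $t_j:=q^{-1/(2j+1)}$ for $0\leq j<\nu$. By (\ref{eigen}), there are constants $\epsilon_0\in(0,1)$ and $q_0$ such that
\begin{equation}\label{good-times}
g_r\leq1\leq g_1\qquad\mbox{when }t=\epsilon_0t_j,\quad1\leq j<\nu,\quad q\geq q_0.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo-tail}]
Let $k$ be the largest index with $\alpha_k=\alpha$. Take $q\geq q_0$ and $t=\epsilon_0t_k$. By (\ref{eigen}),
\[
b_n\gtrsim t_k^{-2}\quad(n\leq r_{k-1}),\qquad b_n\asymp t_k^{-1}\quad(r_{k-1}<n\leq r_k),\qquad b_n\asymp1\quad(n>r_k).
\]
Let $\ell\geq1$ be an integer with $2^\ell\leq c/t_k$, where $c$ is a small constant. We apply Lemma~\ref{lem-events} to pairs with $u+v=\ell$.

Suppose first that $r_k\leq N$. Then $m=1$ and $b\asymp1$, so $2^\ell b\leq b_{r_k}$. The pair $(\ell,0)$ is admissible, and $f_+(2^\ell b)\geq2^{-\ell(N-r_k)}$. Hence $\PP(\Omega_{\ell,0})\gtrsim2^{-\ell\alpha}$.

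Suppose next that $r_k>N$. Then $r_{k-1}<N$ and $b\asymp1/t_k$. For $v\leq\ell$ we have $2^{-v}b\geq b_{r_k+1}$, and thus
\[
f_-(2^{-v}b)\geq2^{-v(r_k-N)}=2^{-v(\alpha-1)}.
\]
Hence $\PP(\Omega_{0,\ell})\gtrsim2^{-\ell\alpha}$. If $m=2$, then in addition $k\geq2$ and $N-r_{k-1}=\alpha-1$. For $u\leq\ell$ we then have $2^ub\leq b_{r_{k-1}}$ and $f_+(2^ub)\geq2^{-u(\alpha-1)}$. In this case all $\ell+1$ pairs with $u+v=\ell$ are admissible, and each of their events has probability $\gtrsim2^{-\ell\alpha}$.

In every case, bounded overlap and (\ref{reduction}) give
\[
\PP\big(\Theta(qQ_N)>c'2^\ell\big)\gtrsim\ell^{\,m-1}2^{-\ell\alpha}
\]
for a constant $0<c'\leq1$. Choose the smallest $\ell$ with $c'2^\ell\geq x$. The conditions $2^\ell\leq c/t_k$ and $q\geq q_0$ hold as soon as $q\geq Cx^{2\nu-1}$. This completes the proof of (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-mom}]
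If $p<\alpha$, then $\Psi_p(q)\asymp1$. The upper bounds follow from Theorem~\ref{theo-tail}, and the lower bounds from $E_0=I$. We may thus suppose that $p\geq\alpha\geq1$.

By (\ref{eigen}), $\rho_n\asymp1$ unless $n\in\Ra$. Therefore
\[
H_p(qG_t)\asymp\Ha(t):=\prod_{k=1}^{\nu-1}h_{p-\alpha_k}(\varrho_k(t)),\qquad\varrho_k(t):=\left(\frac{1\vee qt^{2k-1}}{1\vee qt^{2k+1}}\right)^{1/2}.
\]
The function $\varrho_k$ equals $1$ on $(0,t_{k-1}]$, equals $(t/t_{k-1})^{k-1/2}$ on $[t_{k-1},t_k]$, and equals $1/t$ on $[t_k,1]$. In particular,
\[
\Psi_p(q)=\max_{0\leq j<\nu}\Ha(t_j).
\]
The function $\Ha$ equals $1$ on $(0,t_0]$ and is nonincreasing on $[t_{\nu-1},1]$. On $[t_{j-1},t_j]$ we have $1+\log(1/t)\asymp\log q$, and so
\begin{equation}\label{slopes}
\Ha(t)\asymp\Ha(t_{j-1})\Big(\frac t{t_{j-1}}\Big)^{\eta_j}\Big(1+\log\frac t{t_{j-1}}\Big)^{1_{\{p=\alpha_j\}}},\qquad\eta_j:=\big(j-\tfrac12\big)(p-\alpha_j)_+-\sum_{1\leq k<j}(p-\alpha_k)_+.
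\end{equation}
The right side of this comparison is nondecreasing if $\eta_j\geq0$, and is $\lesssim\Ha(t_{j-1})$ if $\eta_j<0$. Hence $\sup_{t\leq1}\Ha(t)\lesssim\Psi_p(q)$.

The upper bound in (\ref{mom-1}) now follows from Proposition~\ref{prop-gauss} and Section~\ref{sec-reduction}. For the lower bound we use the proposition at the times (\ref{good-times}), where $\Ha(\epsilon_0t_j)\asymp\Ha(t_j)$. The index $j=0$ and the range $q<q_0$ are covered by the time $t=0$. This also proves the lower bound in (\ref{mom-2}).

It remains to bound the moments of the overshoot from above. We have $\partial_tM_t=-\Sigma_t\,(q\,\partial_tG_t)\,M_t$. Lemma~\ref{lem-gramian} and (\ref{algebra}) give
\[
\Vert t\,\partial_tM_t\Vert\ \lesssim\ \Vert\Sigma_t(qG_t)^{1/2}\Vert\,\Vert(qG_t)^{1/2}M_t\Vert\ \leq\ V_t.
\]
Every point of $[t_0,1]$ lies in an interval $[s,2s]\subset[t_0,1]$. On such an interval, the fundamental theorem of calculus and Jensen's inequality give
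\[
\sup_{s\leq t\leq2s}\Vert M_t\Vert^p\lesssim\int_s^{2s}\big(\Vert M_t\Vert^p+V_t^p\big)\,\frac{dt}t.
\]
For $t\leq t_0=1/q$, the estimate (\ref{crude}) gives $\Vert M_t\Vert\lesssim1+\Vert X\Vert^2$. By Proposition~\ref{prop-gauss} we obtain
\begin{equation}\label{sup-integral}
\EE\,\Theta(qQ_N)^p\ \lesssim\ 1+\int_{1/q}^1\Ha(t)\,\frac{dt}t\ \lesssim\ \Psi_p(q)\log q.
\end{equation}

We finally remove the logarithm. Suppose first that $p=\alpha$, and write $\Theta=\Theta(qQ_N)$. By (\ref{crude}), $\Theta\lesssim q(1+\Vert X\Vert^2)$, so $\EE[\Theta^\alpha1_{\{\Theta>q^2\}}]\leq q^{-2\alpha}\,\EE\,\Theta^{2\alpha}\lesssim1$. Integrating the upper tail bound for $\Theta_*(Q_N)$ up to $q^2$ gives $\EE\,\Theta^\alpha\lesssim(\log q)^m\asymp\Psi_\alpha(q)$.

Call $p$ exceptional if, for some $j$, both $p>\alpha_j$ and $\eta_j=0$. On $(\alpha_j,\infty)$, the function $p\mapsto2\eta_j$ has finitely many linear pieces, and all their slopes are odd integers. There are therefore only finitely many exceptional values.

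Let $p>\alpha$ be non-exceptional, and split the integral in (\ref{sup-integral}) at the times $t_j$. If $\eta_j\neq0$, then (\ref{slopes}) shows that $[t_{j-1},t_j]$ contributes $\lesssim\Ha(t_{j-1})+\Ha(t_j)$. If $\eta_j=0$, then $p\leq\alpha_k$ for all $k\leq j$. The contribution is then $\lesssim(\log q)^3\lesssim\Psi_p(q)$, because $\gamma(p)>0$. On $[t_{\nu-1},1]$, the function $\Ha$ has the order of a strictly negative power of $t$ times a nonnegative power of $1+\log(1/t)$. This interval contributes $\lesssim\Ha(t_{\nu-1})$. Altogether $\EE\,\Theta(qQ_N)^p\lesssim\Psi_p(q)$, as required.
\end{proof}

\appendix
\section{Appendix: Proof of Lemma~\ref{lem-gramian}}\label{app-gramian}

Let $\pi_k$ be the coordinate projection on the block $(r_k,r_{k+1}]$. By (\ref{adapted}), we have $S^{1/2}A^l\pi_k=0$ for $l<k$, and $S^{1/2}A^k$ is injective on the range of $\pi_k$. For $w\in\RR^r$, the function
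\[
S^{1/2}e^{tuA}D_t^{-1}w=\sum_{k=0}^{\nu-1}\sum_{l\geq k}t^{l-k}\,\frac{u^l}{l!}\,S^{1/2}A^l\pi_kw
\]
therefore extends continuously to $(t,u)\in[0,1]^2$. If $w\neq0$, it does not vanish identically in $u$. This follows from observability when $t>0$, and from the injectivity just noted when $t=0$. By compactness, its $L^2$ norm and its supremum norm in $u\in[0,1]$ both have order $|w|$, uniformly in $t\in[0,1]$.

Take $w=D_tv$ with $v\in\RR^r$. The function $y_0(s):=S^{1/2}e^{sA}v$ then satisfies
\begin{equation}\label{output}
\int_0^t|y_0(s)|^2ds\asymp t\,|D_tv|^2,\qquad\sup_{s\leq t}|y_0(s)|\lesssim|D_tv|.
\end{equation}
Set $y(s):=S^{1/2}E_s(0)v$. Variation of constants gives
\[
y_0(s)=y(s)+\int_0^sS^{1/2}e^{(s-u)A}\phi_u(0)S^{1/2}\,y(u)\,du.
\]
The kernel is bounded for $0\leq u\leq s\leq1$. Directly, and by Gronwall's lemma, we obtain
\[
|y_0(s)|\leq|y(s)|+C\int_0^s|y(u)|\,du,\qquad|y(s)|\leq|y_0(s)|+C\int_0^s|y_0(u)|\,du.
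\]
Hence $y$ also satisfies (\ref{output}). Since $v'G_tv=\int_0^t|y(s)|^2ds$ and $v'(\partial_tG_t)v=|y(t)|^2$, the lemma follows. \qed

\end{document}
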